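# A Decomposable Bayesian Truth Serum for Finite Populations Exists for Three Signals but Not for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Truth Serum (BTS) asks each agent for her private signal and for a prediction of the signals of others. It is *decomposable*: the two reports are scored separately, so a poor prediction never gives an agent a reason to lie about her signal. But BTS needs a population whose size depends on the unknown prior. The Robust Bayesian Truth Serum (RBTS) removes this dependence for binary signals. We determine how far this can be extended, with the same reports and in the same model: a common prior unknown to the center, conditionally i.i.d. and fully mixed signals, and distinct posteriors. For three signals, we give a decomposable mechanism that is strictly incentive compatible for every such prior and every $n\ge4$. For four or more signals, no such mechanism exists for any finite $n$. Moreover, no mechanism with these reports, decomposable or not, then keeps the true signal strictly optimal at all priors when an agent's own prediction may be off by a fixed $\varepsilon>0$. The obstruction is quantitatively tight. Fix a number of signals, at least four, and a lower bound on their probabilities. If posteriors are at least $\delta$ apart, then $\Theta(\log(1/\delta))$ agents are necessary and sufficient for a decomposable mechanism.

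## Introduction

Surveys, rating sites and labeling platforms collect answers that cannot be checked. The peer prediction method (Miller, Resnick, and Zeckhauser 2005) rewards an answer for what it implies about the answer of another agent, but the center must know the prior to compute this reward. The Bayesian Truth Serum (Prelec 2004) does without this knowledge. Each agent gives an *information report*, her answer, and a *prediction report*, her forecast of how others answer.

BTS scores an agent's answer against the reports of other agents only. This matters in practice. People know their own opinion much better than they can estimate its frequency, and in BTS the incentive to state the opinion survives any error in one's own estimate. The cost is that BTS is incentive compatible only above a population size that the center cannot know.

Witkowski and Parkes (2012) showed that for binary signals three agents are enough, whatever the prior. They left open the extension to more signals. Later mechanisms obtain such an extension by restricting the prior, by asking for different reports, or by checking an agent's answer against her own prediction. The basic question has remained: can the guarantee of BTS itself be had in a population of known, finite size?

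In this paper, we answer this question for every number $m$ of signals.

- **For three signals it can.** We give a decomposable mechanism that is strictly incentive compatible for all admissible priors and all $n\ge4$ (Theorem 3). It rests on a particularity of the triangle: the three posteriors are always "shadows" of one reference distribution, and any two of them reveal it. Payments can be made nonnegative, but they are not bounded uniformly over priors.
- **For four or more signals it cannot, for any finite $n$** (Theorem 9). Scores may use all other agents and may be unbounded, discontinuous and asymmetric. As a consequence, no mechanism with the reports of BTS tolerates a fixed error in an agent's own prediction at all priors (Corollary 11).
- **The population needed is logarithmic.** Let $m\ge4$ and a lower bound on signal probabilities be fixed. The smallest population that supports a decomposable mechanism for all priors whose posteriors are $\delta$ apart is $\Theta(\log(1/\delta))$ (Theorem 12).

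The idea behind the impossibility is as follows. Prediction reports reveal only the second moments of the prior. When two signals lead to almost the same posterior, this forces the difference between their scores to be almost linear in the state. With four signals, there is enough room to show that the slope of this linear function depends only on the relative frequency of the two signals. The slopes for the three pairs within a triple of signals then cannot be consistent.

## Related Work

The closest work is by Radanovic and Faltings (2013). Their multi-valued RBTS is decomposable and handles any number of signals. It requires *self-prediction*: each signal must be considered most likely by the agents who observe it. Witkowski (2014) extends shadowing under a condition of the same kind. Radanovic and Faltings also introduce the term "decomposable" and show that such schemes need some restriction on beliefs. To the best of our knowledge, this does not settle the case of conditionally i.i.d. signals scored against arbitrarily many peers. Indeed, we show that in this case three signals need no further restriction.

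The divergence-based mechanisms of Radanovic and Faltings (2014) and Kong and Schoenebeck (2018) work for small groups and any number of signals. They penalize agents who give the same answer but different predictions, and so they are not decomposable. Corollary 11 shows that a dependence on the accuracy of one's own prediction cannot be avoided.

Zhang and Chen (2014) and Schoenebeck and Yu (2020) elicit predictions that are conditioned on another agent's report. These predictions carry third moments of the prior, and our impossibility does not apply to them.

Riley (2014) and Cvitanić et al. (2019) score an answer with the predictions of other agents who gave the same answer. The upper bound in Theorem 12 is their idea together with a simple error estimate. Our contribution there is the matching lower bound.

Lehmann (2025) surveys the area. The gap between large and small populations also arises when BTS is used to train language models on small groups of responses (Mytsyk, Zhang, and Krishnamurthy 2026).

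## The Setting

There are $n$ risk-neutral agents and $m\ge2$ possible signals. A *state* is a probability vector $\theta$ on $\{1,\dots,m\}$. A *prior* is a finitely supported distribution over states, shared by the agents and unknown to the center. Given $\theta$, the agents' signals $S_1,\dots,S_n$ are independent draws from $\theta$.

Let $M=E[\theta\theta^\top]$, so that $M_{ab}=\Pr(S_i=a,S_j=b)$ for $i\neq j$. The *signal posterior* $y^a=\Pr(S_j=\cdot\mid S_i=a)$ is row $a$ of $M$, normalized to sum to one. We write $e_a$ for the $a$-th unit vector and use the Euclidean norm for vectors.

**Definition 1.** *A prior is* admissible *if all of its states have positive coordinates and the posteriors $y^1,\dots,y^m$ are distinct. Its* separation *is $\min_{a\ne b}\|y^a-y^b\|$. It is* $\gamma$-mixed *if all coordinates of all states are at least $\gamma$. It is* $r$-central *if all states are within distance $r$ of the uniform distribution.*

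For $m=2$, this is the notion of admissibility used for RBTS. Since $Mz=0$ holds exactly when $z\cdot\theta=0$ in every state, the posteriors $y^a$ and $y^b$ differ exactly when $\theta_a/\theta_b$ is not constant. By the Cauchy–Schwarz inequality, admissible priors therefore satisfy
$$M_{ab}^2<M_{aa}M_{bb}\qquad(a\ne b).\tag{1}$$

## Bayesian Truth Serums

Every agent $i$ simultaneously submits two reports:

- **Information report**: a signal $x_i$.
- **Prediction report**: a probability vector $y_i$ over signals.

She is *truthful* if $x_i=S_i$ and $y_i=y^{S_i}$. A mechanism assigns her a real payment as a function of all reports. For a randomized mechanism, we take this to be her expected payment. A mechanism is *incentive compatible* at a prior if truthfulness is a strict Bayes-Nash equilibrium.

**Definition 2 (Decomposable).** *A mechanism is* decomposable *if each agent's payment is the sum of an* information score*, which does not depend on $y_i$, and a* prediction score*, which does not depend on $x_i$. Both may depend arbitrarily on the reports of the other agents.*

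**Definition 3 (Tolerant).** *A mechanism is* $\varepsilon$-tolerant *at a prior if the following holds for every agent $i$ when all others are truthful. For every signal $S_i$ and every fixed prediction $y_i$ with $\|y_i-y^{S_i}\|\le\varepsilon$, the unique best information report is $x_i=S_i$.*

An incentive compatible decomposable mechanism is $\varepsilon$-tolerant for every $\varepsilon$.

### Properties

BTS and RBTS are both decomposable.

**Theorem 1.** (Witkowski and Parkes 2012) *For $m=2$ and every $n\ge3$, RBTS is incentive compatible at all admissible priors.*

The prediction score poses no difficulty. The quadratic scoring rule $R_q(y,x)=2y(x)-\|y\|^2$, applied to a peer's information report, is strictly proper. Reporting $y'$ in place of the true belief $y$ loses $\|y-y'\|^2$ in expectation.

For the information score, let $F_b(\theta)$ be the expected score of report $b$ in state $\theta$ when all other agents are truthful. An agent with signal $a$ expects $E[\theta_aF_b]/E[\theta_a]$ from this report. The true signal is thus her unique best report exactly when
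$$E[\theta_a(F_a-F_b)]>0\qquad\text{for all }b\ne a.\tag{2}$$

**Example 1 (Failure of self-prediction).** Take two equally likely states, $(0.4,0.4,0.2)$ and $(0.1,0.2,0.7)$. Then $y^1=(0.34,0.36,0.30)$ and $y^2=(9/30,10/30,11/30)$. The multi-valued RBTS pays $1/y_j(x_i)$ if $x_i$ matches the report of a peer $j$, so truthful agents expect a score of $1$. An agent with signal 1 who reports 2 expects $0.36\cdot3=1.08$.

## A Robust Bayesian Truth Serum for Three Signals

In this section $m=3$, and $a,b,c$ denote the three signals in some order.

### Shadowing from a Common Reference

RBTS obtains shadow posteriors by moving a reference belief toward one signal or the other. With three signals, the true posteriors have a similar form. Define the probability vector $\pi$ and the numbers $\nu_a$ and $\lambda_a$ by
$$\pi_a\propto\frac1{M_{bc}},\qquad \nu_a=\frac{M_{ab}M_{ac}}{M_{aa}M_{bc}},\qquad\lambda_a=1-\nu_a .$$
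Let $\varphi_a=\theta_a/\pi_a$.

**Lemma 2 (Common Reference).** *For every admissible prior:*

1. *There is a $\kappa>0$ with $E[\varphi_a\varphi_b]=\kappa$ for all $a\ne b$, and $E[\varphi_a^2]=\kappa/\nu_a$ for all $a$.*
2. *$y^a_b/y^a_c=\pi_b/\pi_c$ and $1/y^a_a=(1-\lambda_a(1-\pi_a))/\pi_a$.*
3. *$\nu_a\nu_b<1$ for $a\ne b$. In particular, $\lambda_a\le0$ holds for at most one signal.*

*Proof.* Up to a common factor, $E[\varphi_a\varphi_b]$ equals $M_{12}M_{13}M_{23}$ and $E[\varphi_a^2]$ equals $M_{aa}M_{bc}^2$. This gives part 1. Hence $M_{ab}=\kappa\pi_a\pi_b$ and $M_{aa}=\kappa\pi_a^2/\nu_a$, and part 2 follows by substitution. Part 3 follows from part 1 and Equation 1. □

Geometrically, the three lines through $e_a$ and $y^a$ meet at $\pi$, an instance of Ceva's theorem. The sign of $\lambda_a$ tells whether $y^a$ is shifted from $\pi$ toward $e_a$ or away from it.

### The Mechanism

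Agent $i$ has peers $j=i+1$, $k=i+2$ and $l=i+3$ (modulo $n$). Her prediction score is $1+R_q(y_i,x_j)$.

Her information score is $0$ if $x_i\ne x_j$ or if a peer's prediction has a zero entry. Otherwise, let $b=x_i=x_j$. For each signal $s$ reported by a peer, take $y^s$ to be the prediction of the first peer who reported it. The score is determined by the first of the following steps that applies.

1. If all three peers report $b$, the score is $1/y^b_b$.
2. Otherwise two different signals are reported. Use the first two to compute $\pi$ from the ratios in Lemma 2. For every reported signal $s$, compute
$$\lambda_s=\frac{y^s_s-\pi_s}{y^s_s(1-\pi_s)}.$$
If $\lambda_b<0$, the score is $1/y^b_b$.
3. If some other reported signal $a$ has $\lambda_a<0$, take the first such $a$. Let $w(b)=1$, $w(a)=-y^a_b/y^a_a$ and $w(c)=0$. The score is
$$\frac{1-\lambda_b\big(\pi_a+\pi_c\,w(x_k)w(x_l)\big)}{\pi_b}.$$
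4. Otherwise, let $\Omega$ be the total $\pi$-probability of the signals that no peer reported. The score is $(1-\lambda_b\Omega)/\pi_b$.

The mechanism is decomposable and defined for all reports. When peers are truthful, Lemma 2 shows that it computes the true $\pi$ and $\lambda_s$. It also shows that the score in step 1 equals the formula in step 4.

**Example 2 (Three signals and $n=4$).** For the prior of Example 1, we have $\pi=(45,66,55)/166$ and $\lambda\approx(0.278,-0.320,0.654)$. The expected information scores are:

| | report 1 | report 2 | report 3 |
|---|---|---|---|
| signal 1 | **1.115** | 1.080 | 0.648 |
| signal 2 | 0.984 | **1.000** | 0.786 |
| signal 3 | 0.547 | 0.733 | **1.247** |

### Incentive Compatibility

**Theorem 3.** *For $m=3$ and every $n\ge4$, the mechanism above is incentive compatible at all admissible priors.*

*Proof.* We verify Equation 2, with $\varphi_a$ in place of $\theta_a$. There are two cases.

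*Case 1: all $\lambda_s\ge0$.* Then $F_b=\varphi_b(1-\lambda_b\omega_b)$, where $\omega_b(\theta)$ is the expectation of $\Omega$ given $\theta$ and $x_j=b$. We have $0<\omega_b<1$. By Lemma 2, $E[\varphi_a^2]-E[\varphi_a\varphi_b]=\lambda_aE[\varphi_a^2]$. Therefore
$$E[\varphi_a(F_a-F_b)]=\lambda_aE[\varphi_a^2(1-\omega_a)]+\lambda_bE[\varphi_a\varphi_b\,\omega_b].$$
This is positive, because $\lambda_a$ and $\lambda_b$ are not both zero.

*Case 2: $\lambda_a<0$ for some $a$.* Then $0<\lambda_b,\lambda_c<1$. Steps 1 and 2 give
$$F_a=\varphi_a\big(\pi_a+(1-\pi_a)\nu_a\big).$$
For report $b$, the formula in step 3 also gives the correct score when no peer reports $a$. Indeed, $w(x_k)w(x_l)$ is then $1$ if both $k$ and $l$ report $b$, and $0$ otherwise. Given $\theta$, the factors $w(x_k)$ and $w(x_l)$ are independent with mean $\pi_b(\varphi_b-\nu_a\varphi_a)$. Hence
$$F_b=\varphi_b(1-\lambda_b\pi_a)-R_b,\qquad R_b=\lambda_b\pi_c\pi_b\,\theta_b\,(\varphi_b-\nu_a\varphi_a)^2\ge0,$$
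and symmetrically for $c$. Subtracting,
$$F_a-F_b=(1-\pi_a)(\nu_a\varphi_a-\varphi_b)+\pi_a(\varphi_a-\nu_b\varphi_b)+R_b .$$

An agent with signal $a$ prefers $a$ to $b$, since
$$E[\varphi_a(F_a-F_b)]=\pi_a\kappa(1/\nu_a-\nu_b)+E[\varphi_aR_b]>0 .$$

Next, let $g=E[(\varphi_b-\nu_a\varphi_a)^2]=\kappa(1/\nu_b-\nu_a)>0$. We have
$$E[\varphi_bR_b]=\lambda_b\pi_c\,E[\theta_b^2(\varphi_b-\nu_a\varphi_a)^2]\le\pi_cg .$$
An agent with signal $b$ thus prefers $b$ to $a$:
$$E[\varphi_b(F_b-F_a)]=(1-\pi_a)g-E[\varphi_bR_b]\ge\pi_bg>0 .$$

Finally, she prefers $a$ to $c$, since
$$E[\varphi_bF_c]\le\kappa(1-\lambda_c\pi_a)<\kappa<E[\varphi_bF_a].$$
Exchanging $b$ and $c$ gives the remaining inequalities. □

## Four or More Signals

Fix $m\ge4$, a radius $0<r<1/m$, and the information score of one agent with $N=n-1\ge1$ peers. We show that this score fails at some $r$-central prior whose separation is at least exponentially small in $n$.

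Constants depend only on $m$ and $r$. In this section only, $X\lesssim Y$ and $X=O(Y)$ mean that $|X|\le C^NY$ for a constant $C$. We write $X\asymp Y$ if $X\lesssim Y$ and $Y\lesssim X$. Let $h=C_0^{-N}$, where the constant $C_0$ is chosen last. It is taken so large that each of the finitely many terms $O(h^q)$ below, with $q>0$, is as small as needed.

We suppose the following and derive a contradiction.

> **(A)** At every admissible $r$-central prior with separation at least $h^{10}$, and for all $a\ne b$, we have $E[\theta_a(F_a-F_b)]\ge0$, and $F_a\ne F_b$ as functions on the simplex.

### Scores as Polynomials

Any symmetric matrix $M$ with positive entries defines predictions $y^s$, its normalized rows. These define
$$F_b(\theta)=\sum_{s_1,\dots,s_N}\theta_{s_1}\cdots\theta_{s_N}\,I\big(b;(s_1,y^{s_1}),\dots,(s_N,y^{s_N})\big),$$
where $I$ is the information score. This makes sense even if $M$ is singular, and it does not change when $M$ is rescaled. The coefficient of each monomial depends only on the rows of the signals that occur in it.

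Fix a pair $(a,b)$, let $G=F_a-F_b$, and call the other signals *anchors*. For an anchor $c$, define $L^c=L^c(M)\in\mathbb R^m$ by requiring that $L^c\cdot\theta$ be the first-order Taylor approximation of $G$ at $e_c$, within the plane $\sum_s\theta_s=1$. We use two facts repeatedly:

- The coordinate $L^c_s$ depends only on rows $s$ and $c$ of $M$.
- The restriction of $G$ to the edge from $e_a$ to $e_b$ depends only on rows $a$ and $b$.

### Twin Matrices

A *twin matrix* for $(a,b)$ is a matrix $M_0=vv^\top+B$ of the following form. The entries of $v$ lie in $[(1+\alpha)^{-1},1+\alpha]$. The symmetric matrix $B$ vanishes outside the block indexed by anchors, and its eigenvalues on this block lie in $[\alpha/C_m,C_m\alpha]$. Here $C_m\ge2$ is a large constant that depends only on $m$, and $\alpha>0$ is then chosen small in terms of $m$ and $r$. In particular, all entries of $M_0$ lie in $[0.9,1.1]$.

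Row $b$ of $M_0$ is $\rho=v_b/v_a$ times row $a$. Deleting row and column $b$ leaves a matrix whose smallest eigenvalue is bounded below by a positive constant.

We perturb $M_0$ to separate the two signals. For numbers $t,\eta$ and a vector $\beta$ indexed by anchors, let $M=M_0[t,\beta,\eta]$ be the symmetric matrix that agrees with $M_0$ except that
$$M_{aa}=\frac{M_{ab}}{\rho-t},\qquad M_{bd}=\rho M_{ad}+\beta_d,\qquad M_{bb}=(\rho-t)M_{ab}+\eta ,$$
where $d$ ranges over anchors. Row $a$ depends only on $t$. Row $d$ depends only on $\beta_d$. Row $b$ depends only on $\beta$ and $\eta-tM_{ab}$.

With $w=e_b-(\rho-t)e_a$, we have
$$(Mw)_a=0,\qquad(Mw)_b=\eta,\qquad(Mw)_d=\xi_d:=\beta_d+tM_{ad}.$$
Call $M$ *allowed* if
$$|t|\le h,\qquad|\beta_d|\le h^{3/2},\qquad h^9\le\eta\le6h,\qquad|\xi_d|\le3\eta^{2/3}\quad\text{for all anchors }d.$$

### Incentives Force Linearity

Call a random vector $U$ *standard* if it has finite support in the cube $[-2,2]^{m-1}$, mean zero and identity covariance.

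**Lemma 4.** *Suppose that $|E f(U)|\le\Delta$ for all standard $U$. Then $f$ is uniformly within $C\Delta$ of a polynomial of degree at most two on the cube, for a constant $C$.*

*Proof.* Let $P$ be the standard law whose coordinates are independent and equal $-2,0,2$ with probabilities $1/8,3/4,1/8$. No nonzero polynomial of degree at most two vanishes on its support. So there are polynomials $q_z$ of degree at most two, one for each support point $z$, such that $g(x)=\sum_zq_z(x)g(z)$ for every $g$ of degree at most two.

Fix $x$ in the cube. Modify $P$ by adding mass $p$ at $x$ and removing mass $p\,q_z(x)$ at each $z$. For a small constant $p>0$, the result is a probability distribution with the same moments up to order two. Comparing the two expectations of $f$ gives $|f(x)-\sum_zq_z(x)f(z)|\le2\Delta/p$. □

We also use a standard fact about polynomials of degree at most $N+1$ in $m-1$ variables. Their supremum on the cube and the sum of the absolute values of their coefficients agree up to a factor $C^N$. This follows from Markov's coefficient inequality, applied one variable at a time. An affine substitution with bounded coefficients increases either norm by at most such a factor.

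**Lemma 5 (Near Linearity).** *Let $M$ be allowed, let $c$ be an anchor, and define*
$$D_c=-w^\top ML^c=-\sum_{d\text{ anchor}}\xi_dL^c_d-\eta L^c_b .$$
*Then:*

1. *$D_c\ge0$ and $L^c\ne0$.*
2. *$(ML^c)_a=O(D_c)$.*
3. *For every anchor $d$, we have $L^d_d-L^c_d=O(D_c)$ and $\|L^d-L^c\|=O(D_c/\sqrt\eta)$.*
4. *Let $z$ be the point on the edge from $e_a$ to $e_b$ with $w\cdot z=0$. The derivative of $G$ at $z$ in direction $e_b-e_a$ is $L^c_b-L^c_a+O(D_c/\sqrt\eta)$.*

*Proof.* Let $\tau=w\cdot\theta/\sqrt\eta$. On the plane $\sum_s\theta_s=1$, we use the coordinates $\zeta=((\theta_s)_{s\ne b,c},\tau)$. Their origin is $e_c$.

We first construct priors. Consider the Gram matrix, under $M$, of the linear forms $(\theta_s)_{s\ne b}$ and $\tau$. Its diagonal blocks are $M$ without row and column $b$, and the number $1$. Its other entries are $0$ or $\xi_d/\sqrt\eta=O(h^{1/6})$. So its eigenvalues lie between positive constants, and the smallest eigenvalue of $M$ is at least a constant times $\eta$.

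Let $|M|$ be the sum of the entries of $M$. Prescribing $E[\theta\theta^\top]=M/|M|$ is equivalent to prescribing a mean $\bar\zeta$ and a covariance $\Gamma$ for $\zeta$. The forms $\sum_s\theta_s$ and $\zeta$ arise from those above by a linear map that is bounded and has a bounded inverse. Hence $\bar\zeta$ is bounded, and the eigenvalues of $\Gamma$ lie between positive constants.

For each standard $U$, the choice $\zeta=\bar\zeta+\Gamma^{1/2}U$ gives a distribution with these moments. Each $\theta_s$ deviates from its mean by at most $2\sqrt m$ standard deviations. Since $M$ is close to the all-ones matrix, this distribution is an $r$-central prior when $\alpha$ is small. The eigenvalue bound shows that its separation is at least a constant times $\eta$, and thus at least $h^{10}$. All these priors have the same posteriors, and therefore the same polynomial $G$.

By (A), $E[\theta_aG]\ge0\ge E[\theta_bG]$ at each of them. Since $\theta_b=(\rho-t)\theta_a+\sqrt\eta\,\tau$,
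$$0\le(\rho-t)E[\theta_aG]\le-\sqrt\eta\,E[\tau G]\le\Delta,\tag{3}$$
where $\Delta$ is the supremum of $-\sqrt\eta\,E[\tau G]$ over standard $U$. It is finite, since $G$ is a polynomial.

By Lemma 4, the coefficients of degree at least three of $\theta_aG$, as a polynomial in $\zeta$, have total size $O(\Delta)$. Since $\theta_a$ is one of the coordinates,
$$G=L^c\cdot\theta+R(\zeta),$$
where the coefficients of $R$ have total size $O(\Delta)$. For every standard $U$, it follows that
$$-\sqrt\eta\,E[\tau G]=D_c/|M|+O(\sqrt\eta\,\Delta).$$
Taking the supremum gives $\Delta/2\le D_c/|M|\le2\Delta$.

Hence $D_c\ge0$. If $L^c=0$, then $\Delta=0$ and $G=0$, contrary to (A). This proves part 1. Part 2 follows from Equation 3 and the identity $(ML^c)_a/|M|=E[\theta_aG]-E[\theta_aR]$.

The points $e_d$ and $z$ have $\tau=0$, so their coordinates $\zeta$ are bounded. At these points, $R$ and its gradient in $\zeta$ are $O(D_c)$. Its gradient in $\theta$ is therefore $O(D_c/\sqrt\eta)$. This gives parts 3 and 4. □

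We have assumed no regularity of the score. The next lemma obtains the control that we need from incentives alone.

**Lemma 6 (Comparable Sizes).** *For every twin matrix $M_0$, there is a $\Lambda>0$ such that $\|L^c(M)\|\asymp\Lambda$ for all allowed $M=M_0[t,\beta,\eta]$ and all anchors $c$.*

*Proof.* By definition, $D_c\lesssim\eta^{2/3}\|L^c\|$. By Lemma 5(3), the norms for different anchors are comparable. By Lemma 5(2),
$$(ML^c)_a=O(h^{2/3})\|L^c\|.\tag{4}$$
All entries of $M$ are close to $1$. So deleting any one coordinate of $L^c$ changes its norm by at most a constant factor. Hence two allowed matrices that differ only in row $a$, or only in row $b$, give comparable norms.

Starting from $M_0[t,\beta,\eta]$, we can pass to $M_0[t,\beta,4h+tM_{ab}]$, which changes only row $b$. We can then pass to $M_0[0,\beta,4h]$, which changes only row $a$. Both matrices are allowed. So the norm is comparable to a quantity $\Lambda(\beta)$ that depends only on $\beta$.

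The sum $\Sigma=\sum_dM_{ad}L^c_d$ over anchors does not depend on $t$ or $\eta$. At the two allowed matrices $M_0[\pm h,\beta,h^{3/2}]$, Lemma 5(1) gives
$$0\le D_c=\mp h\Sigma+O(h^{3/2})\Lambda(\beta).$$
Thus $\Sigma=O(h^{1/2})\Lambda(\beta)$. Together with Equation 4, this shows that we may delete both coordinate $b$ and one anchor coordinate of $L^c$, and still change the norm by at most a constant factor.

Now change a single entry $\beta_d$ in $M_0[0,\beta,4h]$. Since $m\ge4$, there is an anchor $c\ne d$. Only coordinates $b$ and $d$ of $L^c$ change, so the norms before and after are comparable. After $m-2$ such changes, we obtain $\Lambda(\beta)\asymp\Lambda(0)$. □

**Lemma 7 (Slope).** *Let $M_0$ be a twin matrix, $c$ an anchor, and $A=L^c_a(M_0)$. Then $A>0$, and replacing $c$ by another anchor changes $A$ by a factor $1+O(h^3)$. Moreover:*

1. *$L^c(M_0)=A(e_a-e_b/\rho)+O(h^3A)$.*
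2. *If $d\ne c$ is an anchor and $|\sigma|\le2h^2$, then $L^c_b(M_0[0,\sigma e_d,h^3])=-A/\rho+O(h^3A)$.*
3. *For $M_0[0,0,h^6]$, the derivative in Lemma 5(4) is $-A(1+1/\rho)+O(h^3A)$.*

*Proof.* The number $L^d_d$ depends only on $\beta_d$. Fix $|\beta_d|\le2h^2$. Choose $t$ so that $\xi_d=\pm h^6$, choose the other entries of $\beta$ so that the other entries of $\xi$ vanish, and let $\eta=h^9$. Both matrices are allowed. From $D_d\ge0$ we obtain $\pm h^6L^d_d\le h^9|L^d_b|$. Therefore $L^d_d=O(h^3\Lambda)$.

Now take any allowed matrix with $\eta\le h^3$ and all $|\beta_d|\le2h^2$. By Lemma 5(3), $L^c_d=O(h^3\Lambda+D_c)$ for every anchor $d$. Inserting this into the definition of $D_c$, and absorbing the term $O(\eta^{2/3}D_c)$, gives $D_c\lesssim(\eta^{2/3}h^3+\eta)\Lambda$. With Lemma 5(2), it follows that
$$L^c_d=O(h^3\Lambda)\ \text{ for all anchors }d,\qquad L^c_a+(\rho-t)L^c_b=O(h^3\Lambda).\tag{5}$$

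Apply this to $M^1=M_0[0,0,h^6]$. The vector $L^c(M^1)$ agrees with $L^c(M_0)$ except in coordinate $b$. Equation 5 and Lemma 6 give $|A|\asymp\Lambda$ and $L^c_b(M^1)=-A/\rho+O(h^3\Lambda)$. Here $D_c=-h^6L^c_b\ge0$, so $A>0$. We also have $D_c/\sqrt\eta=O(h^3A)$. Lemma 5 now gives part 3 and the claim about other anchors. Part 2 is Equation 5 again.

For part 1, only coordinate $b$ remains. Let $t_0=h^6/M_{ab}$, and consider $M^2=M_0[t_0,0,2h^6]$ and $M^3=M_0[t_0,0,h^6]$. Then $M^1$ and $M^2$ share row $b$, $M^2$ and $M^3$ share row $a$, and $M^3$ and $M_0$ share row $b$. All four share row $c$. Applying Equation 5 to $M^2$ and $M^3$ gives $L^c_b(M_0)=L^c_b(M^1)+O(h^3A)$. □

Write $A(M_0)$ for this slope, taken with the anchor $c=m$.

**Lemma 8 (Invariance).** *If two twin matrices for $(a,b)$ have the same $v_a$ and $v_b$, then their slopes agree up to a factor $1+O(h)$.*

*Proof.* We show that each of two moves between twin matrices changes the slope by a factor $1+O(h^3)$.

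The first move changes $B$ and keeps $v$. This preserves rows $a$ and $b$, so the claim follows from Lemma 7(3).

The second move fixes an anchor $d$ and a number $|\sigma|\le h^2$. It adds $\sigma$ to the entries $(a,d)$ and $(d,a)$, and $\rho\sigma$ to the entries $(b,d)$ and $(d,b)$. Call the result $M_0'$, and take an anchor $c\ne d$. The matrices $M_0[0,\rho\sigma e_d,h^3]$ and $M_0'[0,0,h^3]$ share rows $b$ and $c$, so they have the same $L^c_b$. The claim follows from Lemma 7(2), applied to $M_0$ and to $M_0'$.

Suppose that $B$ is $\alpha$ times the identity on the anchor block. The second move then changes $v_d$ by $\sigma/v_a$ and changes $B$ by $O(h^2)$, so that it stays in the permitted range. The first move restores $B$. The two given matrices are thus connected by at most a constant times $h^{-2}$ moves. The total factor is $1+O(h)$. □

### Impossibility

**Theorem 9.** *For every $m\ge4$ and $r>0$, there is a constant $C$ with the following property. For every $n\ge2$ and every information score, there is an admissible $r$-central prior with separation at least $C^{-n}$ at which, against truthful peers,*

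- *an agent with some signal strictly gains by misreporting it, or*
- *two different information reports have the same expected score in every state.*

*Proof.* We may assume $r<1/m$. It suffices to refute (A).

Let $v_1,v_2,v_3\in\{1,1+\alpha\}$, and let $v_d=1$ for $d\ge4$. For $(a,b)\in\{(1,2),(2,3),(3,1)\}$, define
$$M^{ab}=vv^\top+\alpha\sum_{d\ne a,b}e_de_d^\top,\qquad K_{ab}(v)=v_a\,A(M^{ab})>0 .$$
By Lemma 7(1), the vector $L^m$ for the pair $(a,b)$ at $M^{ab}$ is
$$K_{ab}\,(e_a/v_a-e_b/v_b)+O(h^3K_{ab}).\tag{6}$$

Let $s$ be the third signal in $\{1,2,3\}$, and let $u=v_ae_a+v_be_b$. Define also
$$\tilde M^{ab}=vv^\top+\alpha uu^\top+\alpha\sum_{d\ge4}e_de_d^\top .$$
Then $\tilde M^{ab}/(1+\alpha)=\tilde v\tilde v^\top+\tilde B$, where
$$\tilde v=\frac{v+\alpha u}{1+\alpha},\qquad\tilde B=\frac{\alpha}{(1+\alpha)^2}(v-u)(v-u)^\top+\frac{\alpha}{1+\alpha}\sum_{d\ge4}e_de_d^\top .$$
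For a suitable $C_m$, this is a twin matrix with $\tilde v_a=v_a$ and $\tilde v_b=v_b$. By Lemmas 7 and 8, the coordinate $L^m_s$ for the pair $(a,b)$ at $\tilde M^{ab}$ is $O(h^3K_{ab})$.

The matrices $M^{12}$, $\tilde M^{23}$ and $M^{31}$ all have row $1$ equal to $v_1v$ and row $m$ equal to $v+\alpha e_m$. For each pair, $L^m_1$ depends only on these two rows. The differences $F_1-F_2$, $F_2-F_3$ and $F_3-F_1$ sum to zero, so the three coordinates $L^m_1$ do as well. With Equation 6, this gives
$$K_{12}-K_{31}=O(h^3)(K_{12}+K_{23}+K_{31}).$$
The same argument applies to rows $2$ and $3$. Hence $K_{12}(v)$, $K_{23}(v)$ and $K_{31}(v)$ agree up to a factor $1+O(h^3)$.

By Lemma 8, changing $v_s$ changes $K_{ab}$ by a factor $1+O(h)$, where $(a,b)$ is the pair that does not contain $s$. So it changes all three numbers by such a factor. Let $v^-$ have $v_1=v_2=v_3=1$, and let $v^+$ have $v_1=v_2=v_3=1+\alpha$. Changing one coordinate at a time, we obtain
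$$K_{12}(v^+)/K_{12}(v^-)=1+O(h).$$

On the other hand, $M^{12}(v^+)/(1+\alpha)^2$ is a twin matrix with $v_1=v_2=1$, and rescaling does not change the slope. By Lemma 8, $A(M^{12}(v^+))$ and $A(M^{12}(v^-))$ agree up to a factor $1+O(h)$. The definition of $K_{12}$ then gives
$$K_{12}(v^+)/K_{12}(v^-)=(1+\alpha)(1+O(h)).$$
Since $\alpha$ is a positive constant, the two estimates contradict each other when $C_0$ is large. □

In either case of Theorem 9, Equation 2 fails. Together with Theorems 1 and 3, this gives the characterization.

**Corollary 10.** *A decomposable mechanism that is incentive compatible at all admissible priors exists for some finite $n$ if and only if $m\le3$.*

**Corollary 11.** *Let $m\ge4$ and $\varepsilon>0$. For no finite $n\ge2$ is there a mechanism with information and prediction reports that is $\varepsilon$-tolerant at all admissible priors. It fails at a prior with separation at least $C^{-n}$, where $C$ depends only on $m$ and $\varepsilon$.*

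*Proof.* Fix an agent's prediction report to be the uniform distribution. Her payment then defines an information score. At an $\varepsilon$-central prior, every posterior is an average of states, and so it is within $\varepsilon$ of the uniform distribution. Tolerance would thus imply Equation 2 for this score. This contradicts Theorem 9 with $r=\varepsilon$. □

## Other Properties & Discussion

The exponential bound in Theorem 9 has the right order.

**Theorem 12.** *Fix $m\ge4$ and $0<\gamma<1/m$. Let $n(\delta)$ be the smallest population for which some decomposable mechanism is incentive compatible at all $\gamma$-mixed priors with separation at least $\delta$. Then $n(\delta)=\Theta(\log(1/\delta))$ as $\delta\to0$.*

*Proof.* For the lower bound, apply Theorem 9 with $r=1/m-\gamma$. Every $r$-central prior is $\gamma$-mixed, so we must have $C^{-n}<\delta$.

For the upper bound, choose one peer $k$, and call the other $n-2$ peers the panel. If the panel reports every signal at least once, the information score is $R_q(y_j,x_k)$, where $j$ is the first panel member with $x_j=x_i$. Otherwise it is $0$.

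Let $d=\|y^a-y^b\|\ge\delta$. The scores $R_q(y^a,x)$ and $R_q(y^b,x)$ differ by at most $4d$. In every state, the panel misses a signal with probability at most $m(1-\gamma)^{n-2}$. For an agent with signal $a$, the expected advantage of report $a$ over report $b$ is therefore at least
$$d^2-4dm(1-\gamma)^{n-2}.$$
This is positive once $n>2+\gamma^{-1}\ln(4m/\delta)$. □

The impossibility is specific to predictions of frequencies. It disappears if agents predict *agreement* instead, which also takes $m$ numbers. The following observation combines the square-root scaling of Kamble et al. (2015) with the conditioning on a peer used by Zhang and Chen (2014).

Let agent $i$ report, for each signal $s$, the probability $z_i(s)$ that her peers $j$ and $k$ both report $s$. Score these $m$ numbers with binary quadratic scoring rules. If $x_i=x_k$ and all entries of $z_j$ are positive, her information score is $\sqrt{\min_sz_j(s)/z_j(x_i)}$. Otherwise it is $0$.

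**Proposition 13.** *With agreement predictions in place of frequency predictions, this decomposable mechanism has bounded payments. It is incentive compatible at all admissible priors, for every $m\ge2$ and $n\ge3$.*

*Proof.* The information score lies in $[0,1]$, and the prediction score is bounded and strictly proper. Condition on $S_j=c$, so that $z_j(s)=E[\theta_s^2\mid S_j=c]$. An agent with signal $a$ who reports $b$ expects a positive multiple, independent of $b$, of
$$E[\theta_a\theta_b\mid S_j=c]\big/\sqrt{E[\theta_b^2\mid S_j=c]}.$$
For $b\ne a$, the ratio $\theta_a/\theta_b$ is not constant. By the Cauchy–Schwarz inequality, the unique maximum is at $b=a$. □

The three-signal mechanism can be made *ex post* individually rational. To do so, subtract from the information score its minimum over the agent's three possible information reports. This minimum depends only on her peers, so incentives are unchanged. As in the multi-valued RBTS, payments grow without bound as predictions approach the boundary of the simplex. We do not know whether bounded payments, or $n=3$, can be achieved for three signals with frequency predictions.

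Like RBTS, our mechanisms make truthfulness a strict equilibrium, and they do not exclude other equilibria.

## Conclusion

We determined when the guarantee of the Bayesian Truth Serum can be obtained in a finite population without knowledge of the prior. With the reports of BTS and separately scored answers, it can be obtained at all admissible priors for two or three signals, and for no larger number. With four or more signals, a designer has to give up one of three things. She can restrict the prior, for instance by assuming well-mixed states and posteriors that are $\delta$ apart, in which case the population she needs is of order $\log(1/\delta)$. She can let the incentive to answer honestly depend on the precision of an agent's own prediction. Or she can ask for a different prediction, such as the probability that two other agents agree on each answer.
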